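\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Sharp Power-Step Threshold for Solving the Multi-level Multi-carrier Energy Efficiency Game with Discrete Powers and Outage Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a multi-level energy efficiency game, $N$ users access $K\ge N$ carriers one after another, and each must anticipate all those who follow. Backward induction is exponential in $N$, which has motivated greedy substitutes that need not be equilibria. We determine when the game itself can be solved. In our model the gains are generic and commonly known, a packet is decoded when its SINR reaches a threshold $\gamma\ge2$, and each user selects one carrier and one received power from a finite geometric ladder of ratio $q$. The complexity changes at
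\[
q^*=\tfrac12\big(\gamma+\sqrt{\gamma^2+4}\big).
\]
For $q\ge q^*$ and every hierarchy, we compute the outcome of the unique Stackelberg equilibrium, which is fully coordinated, in $O(NK)$ operations for a fixed ladder. For $q<q^*$ the problem is PSPACE-complete, unless the ladder is too short for any user to overpower another. When $q\ge1+\gamma$, we also show that the equilibrium is asymptotically socially optimal under independent Rayleigh fading, even with no spare carrier. For continuous power vectors and sigmoidal efficiency functions that vanish below SINR $1/\gamma$, the same rule gives an approximate equilibrium whose factor is independent of $N$, $K$ and the gains.
\end{abstract}

\begin{IEEEkeywords}
Spectrum coordination, multi-level Stackelberg game, energy efficiency, discrete power control, deferred acceptance, PSPACE-completeness.
\end{IEEEkeywords}

\section{Introduction}

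A terminal that maximizes its number of bits per joule \cite{goodman} against fixed interference puts all its power on one carrier \cite{meshkati}. When there are at least as many carriers as users, one may therefore hope that selfish users will settle on different carriers. With simultaneous decisions this can fail, and the game may have no pure equilibrium \cite{meshkati}. For two users, letting one of them move first largely restores coordination \cite{tvt,twouser}.

Wiecek, Haddad, Habachi and Hayel \cite{source} asked how to extend this to $N$ users on $N$ levels. They set the farsighted solution aside, on the ground that a leader's computations would grow exponentially with the number of his followers. Their $\pi$-CSC Algorithm instead gives each user, in an order $\pi$, his best idle carrier, and their other algorithms select the order. The result is certified to be an equilibrium when every user keeps more than a fraction $1/(1+\gamma^*)$ of his best gain, where $\gamma^*$ is the target signal-to-interference-plus-noise ratio (SINR). Otherwise a late user may prefer to overpower an early one, and the guaranteed fraction can be arbitrarily small.

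This leaves the main question open. Can the farsighted $N$-level game be solved efficiently for arbitrary gains? We answer it for geometric power ladders and threshold (outage) decoding. The answer depends on the step of the ladder, and it is positive for the powers $\gamma^*\sigma^2(1+\gamma^*)^j$ that successive best responses produce in \cite[Prop.~1]{source}.

\section*{Related Work}

Stackelberg equilibria of energy efficiency games have been characterized for one carrier \cite{lasaulce} and for two users \cite{tvt,twouser}. The authors of \cite{twouser} describe closed-form solutions for many users as very difficult to obtain. Discrete powers were studied in a simultaneous-move game in \cite{bacci}, and geometric ladders of received powers are used in non-orthogonal random access \cite{choi}. Asymptotically optimal channel allocation under fading is known for greedy assignment \cite{naparstek} and for games with designed utilities \cite{bistritz}. Those results do not concern farsighted users.

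The closest methods come from matching theory. Bonkoungou \cite{bonkoungou} showed that, when students apply in turn to one college each, equilibrium play under a refinement is described by deferred acceptance and weakly improves on the student-optimal stable matching. See also \cite{dur}. Kawase, Yamaguchi and Yokoi \cite{kawase} study a game in which workers accept or reject scheduled offers. They solve it by repeated deferred acceptance when one side has lists of length two, and prove PSPACE-completeness otherwise. Sequential scheduling and congestion games are also PSPACE-complete \cite{curse}.

The idea of repeating deferred acceptance is thus borrowed. In those matching models, however, each college or firm ranks its candidates in advance. A carrier has no such ranking. Interference accumulates, an entrant needs a power margin, and the relation ``prevails over'' need not be transitive. We find exactly when this obstacle can be overcome.

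\section*{Contributions}

For the ladder game of Section~\ref{sec:model}, with generic gains, we prove the following.
\begin{itemize}
\item A complexity dichotomy over all ladders in the model (Theorem~\ref{th:main}). To our knowledge, its tractable side is the first polynomial-time exact solution of a farsighted multi-carrier energy efficiency game with an arbitrary number of levels in a prescribed order.
\item For $q\ge1+\gamma$ and a ladder covering the range of the gains, a hierarchy that guarantees each user his marginal contribution to the proportionally fair assignment (Proposition~\ref{p:order}).
\item For $q\ge1+\gamma$, asymptotic optimality of every fixed hierarchy under Rayleigh fading with $K=N$ (Proposition~\ref{p:fading}).
\end{itemize}
For continuous powers we prove only an approximation result (Proposition~\ref{p:robust}).

Sections~\ref{sec:model} and~\ref{sec:game} give the model and the main theorem. Section~\ref{sec:alg} presents the algorithms and the lower bound, Section~\ref{sec:perf} analyzes performance, and Section~\ref{sec:conc} concludes. The longer proofs are in the Appendix.

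\section{System Model and Problem Statement}\label{sec:model}

\subsection{System Model and Notations}

There are $N$ users and $K\ge N$ carriers. Users are numbered in the order in which they move. The gains $g_n^k>0$ are commonly known, and the noise power $\sigma^2$ is normalized to $1$. With transmit powers $p_n^k$, the SINR is
\begin{equation}\label{eq:sinr}
\gamma_n^k=\frac{g_n^kp_n^k}{1+\sum_{m\ne n}g_m^kp_m^k}.
\end{equation}
Interference is mutual, as in \cite{tvt,twouser}. The SINR formula of \cite{source} counts only predecessors, but the need for foresight discussed there arises because followers can harm a leader.

\subsection{Network Energy Efficiency}

Given a rate $R_n$ and an efficiency function $f$, the utility is
\begin{equation}\label{eq:util}
u_n=R_n\,\frac{\sum_k f(\gamma_n^k)}{\sum_k p_n^k}.
\end{equation}
Except in Section~\ref{sec:cont}, we assume the following.
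\begin{enumerate}
\item \emph{Outage decoding.} For some $\gamma\ge2$, we have $f(x)=1$ if $x\ge\gamma$ and $f(x)=0$ otherwise. The threshold $\gamma$ plays the role of $\gamma^*$.
\item \emph{Power ladder.} Each user makes one \emph{bid} $(k,j)$, consisting of a carrier $k$ and a \emph{rung} $j\in\{0,\dots,J\}$. He transmits only on $k$, with received power $\gamma q^j$, where $q>1$.
\item \emph{Generic gains.} For each $n$, the \emph{values}
\[
v_n(k,j)=g_n^k\,q^{-j}
\]
are pairwise distinct. This holds almost surely when the gains have a joint density.
\end{enumerate}
A bid \emph{succeeds} if its final SINR is at least $\gamma$. Its utility is then $(R_n/\gamma)v_n(k,j)$, and is zero otherwise. We omit the factor $R_n/\gamma$.

\section{The Multi-level Game Theoretic Formulation}\label{sec:game}

Each user observes the earlier bids. A Stackelberg equilibrium is a subgame-perfect equilibrium of this game.

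The \emph{load} $I_k$ of carrier $k$ is $1$ plus the power received on it so far, and $\mathbf I=(I_1,\dots,I_K)$ is the \emph{state}. A bid $(k,j)$ is \emph{admissible} if $q^j\ge I_k$. Only admissible bids can succeed. An admissible bid brings the SINR of every earlier user of its carrier below $1/\gamma$.

\begin{prop}\label{p:unique}
For every ladder, the Stackelberg equilibrium is unique. After any history, all remaining users make successful bids in equilibrium, on distinct carriers.
\end{prop}

\begin{proof}
Use backward induction. The followers of user $n$ make only admissible bids. Hence a bid of $n$ succeeds exactly when it is admissible and no follower then chooses its carrier. Some carrier is idle, and rung $J$ on it succeeds because it leaves no admissible bid there. Successful bids have distinct positive values, so the best one is unique.
\end{proof}

The equilibrium is therefore always fully coordinated. The difficulty is to find it. Let $q^*$ be the positive root of $q^2=1+\gamma q$. Note that $\gamma<q^*<1+\gamma$.

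\begin{theorem}\label{th:main}
Consider the game under assumptions 1)--3).
\begin{enumerate}
\item If $q\ge q^*$ or $q^J<1+\gamma$, the equilibrium outcome can be computed with $O(NK(J+1))$ arithmetic operations and comparisons.
\item Fix rational $\gamma,q$ and an integer $J$ with $1<q<q^*$ and $q^J\ge1+\gamma$. Given rational gains, it is PSPACE-complete to decide whether user $1$ transmits on a given carrier in equilibrium.
\end{enumerate}
\end{theorem}

If $q^J<1+\gamma$, no bid is admissible on an occupied carrier, and each user takes his best idle carrier at rung $0$. The other cases are Propositions~\ref{p:fast} and~\ref{p:hard}. For the value $\gamma=6.47$ used in \cite{source}, the threshold is $q^*\simeq6.62$, a step of $8.2$~dB.

\section{Proposed Spectrum Coordination Algorithms}\label{sec:alg}

\subsection{The Deferred Acceptance Rule}

Assume $q\ge q^*$. For a load $I\ge1$, put $a(I)=\lceil\log_q I\rceil$. The admissible rungs are $a(I),\dots,J$.

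\begin{lemma}\label{l:ladder}
Let $a=a(I)$. Then $a(I+\gamma q^j)=j+1$ for every $j>a$, and $a(I+\gamma q^a)\in\{a+1,a+2\}$. If $q\ge1+\gamma$, the latter equals $a+1$.
\end{lemma}

\begin{proof}
We always have $I+\gamma q^j>q^j$. For $j>a$, we have $I+\gamma q^j\le q^{j-1}(1+\gamma q)\le q^{j+1}$. The second claim follows by monotonicity, and the third from $I+\gamma q^a\le(1+\gamma)q^a$.
\end{proof}

Define the \emph{useful rungs} $\Lambda(I)$ to be $\{a,\dots,J\}$, with $a+1$ removed if $a(I+\gamma q^a)=a+2$. The removed rung costs more than rung $a$ and excludes the same entrants. Lemma~\ref{l:ladder} gives the following property.
\begin{itemize}
\item[(S)] For $j\in\Lambda(I)$, the least element of $\Lambda(I+\gamma q^j)$ is the successor of $j$ in $\Lambda(I)$. One exists if and only if the other does.
\end{itemize}

To a state $\mathbf I$ at the turn of user $n$ we attach a \emph{market} $M_n(\mathbf I)$. Its users are $n,\dots,N$, and its bids are the pairs $(k,j)$ with $j\in\Lambda(I_k)$. On each carrier, a higher rung \emph{outranks} a lower one, and at equal rungs the earlier user outranks the later one.

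A \emph{matching} $B$ gives each user $m$ a bid $B(m)$, on distinct carriers. User $m$ \emph{desires} the bids that he values strictly more than $B(m)$. A desired bid is a \emph{claim} if its carrier is unused in $B$, or if it outranks the bid that $B$ places there. A matching is \emph{stable} if there is no claim, and \emph{fair} if there is no claim on a used carrier.

\begin{algorithm}[Deferred acceptance \cite{gs,ck}]\label{a:da}
While some user has no bid on hold, the first such user proposes his best bid not yet proposed. Its carrier holds the highest-ranked bid it has received and rejects any other. Call the resulting matching $A_n^{\mathbf I}$.
\end{algorithm}

The \emph{DA rule} tells user $n$, in state $\mathbf I$, to play $A_n^{\mathbf I}(n)$.

\begin{prop}\label{p:rule}
If $q\ge q^*$, the DA rule is the Stackelberg equilibrium.
\end{prop}

\begin{corol}\label{c:fair}
If $q\ge q^*$, each user's equilibrium value is at least his value in any fair matching of the initial market $M_1(\mathbf 1)$.
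\end{corol}

The proofs are given in Appendix~\ref{app:rule}. For $q^*\le q<1+\gamma$, no single ranking describes all the subgames, because accumulated interference changes the useful rungs. The proof only needs the ranking to be correct for the next entrant, which is what (S) provides.

\begin{remark}
Suppose that the $\pi$-CSC Algorithm, run in the order of play, gives every user more than $1/(1+\gamma)$ of his best gain. Its output is then fair, since every positive useful rung $j$ of an idle carrier has $q^j\ge1+\gamma$. By Corollary~\ref{c:fair} and induction along the order, it is the equilibrium outcome. The DA rule thus agrees with $\pi$-CSC whenever the certificate of \cite{source} holds.
\end{remark}

\subsection{The Farsighted Spectrum Coordination Algorithm}

It is not necessary to solve $N$ markets from scratch. We update one matching using the improvement cycles of \cite{erdil} and a pointer technique from \cite{gusfield,faenza}.

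\begin{algorithm}[Farsighted spectrum coordination]\label{a:fast}
Start with any stable matching $A$ of $M_1(\mathbf 1)$. For $n=1,\dots,N$:
\begin{enumerate}
\item For each carrier $k$ held by a user in $\{n,\dots,N\}$, let $\mathrm{top}(k)$ be the highest-ranked bid on $k$ desired by such a user, if there is one. Draw an arc from $k$ to the carrier now held by the author of $\mathrm{top}(k)$.
\item If the arcs contain a cycle, possibly a loop, give each carrier $k$ of the cycle to $\mathrm{top}(k)$ and return to 1).
\item Otherwise, fix $A(n)$ as the bid of user $n$.
\end{enumerate}
\end{algorithm}

\begin{prop}\label{p:fast}
If $q\ge q^*$, Algorithm~\ref{a:fast} returns the equilibrium outcome. Including initialization, it can be implemented in $O(NK(J+1))$ operations.
\end{prop}

The proof is given in Appendix~\ref{app:fast}. For $K=N$ and a fixed ladder, the cost is quadratic in $N$, which is the order needed just to read the gains.

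\begin{remark}
Let $\gamma=9$, $q=10$ and $J=2$, and consider two users with gains $(50,1)$ and $(3000,1)$. In either order, the follower would overpower the greedy choice of the leader. If the first user leads, he foresees this and takes carrier $2$, and the other obtains carrier $1$ at rung $0$. If the second user leads, he keeps carrier $1$ but must use rung $1$ to deter entry. Moving first then costs him a factor of $10$.
\end{remark}

\subsection{Finer Ladders}

\begin{prop}\label{p:hard}
Part 2) of Theorem~\ref{th:main} holds.
\end{prop}

The proof is given in Appendix~\ref{app:hard}. Below $q^*$ there are three rungs such that a low incumbent excludes a medium entrant, a medium incumbent excludes a high entrant, and a high entrant overpowers a low incumbent. A threat of high entry can then drive a low user away, while a medium user takes his place and withstands the threat. Since the threat is never carried out, it can act on many carriers at once. This provides the fan-out needed to simulate Boolean circuits.

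\section{Performance Analysis}\label{sec:perf}

\subsection{Choosing the Hierarchy}

Let $W$ be the maximum of $\prod_n g_n^{\mu(n)}$ over assignments $\mu$ of distinct carriers to the users. A maximizer is a proportionally fair assignment. Let $W_{-n}$ be the same maximum without user $n$.

\begin{prop}\label{p:order}
Let $q\ge1+\gamma$ and $q^J\ge\max_{n,k,l}g_n^k/g_n^l$. One can compute in polynomial time a hierarchy whose equilibrium gives every user $n$ a value of at least $W/W_{-n}$.
\end{prop}

The proof is given in Appendix~\ref{app:order}. The ratio $W/W_{-n}$ is what user $n$ would obtain if carriers were allocated by the least market-clearing power surcharges. With a suitable order, neither quantization nor strategic play costs him anything against this benchmark.

\subsection{Rayleigh Fading at Full Load}

\begin{prop}\label{p:fading}
Fix $q\ge1+\gamma$, $J\ge1$ and $\eta>0$. Let $K=N$, let the gains be independent exponential variables of mean $1$, and let the hierarchy be independent of the gains. With probability tending to $1$ as $N\to\infty$, the equilibrium values $V_n$ satisfy
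\begin{align}
\sum_n V_n&\ge(1-\eta)\sum_n\max_k g_n^k,\label{eq:sum}\\
\min_n V_n&\ge\frac{1-2/q-\eta}{q}\,\ln N.\label{eq:min}
\end{align}
\end{prop}

The proof is given in Appendix~\ref{app:fading}. No power allocation gives user $n$ a value above $\max_kg_n^k$. For equal rates, \eqref{eq:sum} therefore says that the equilibrium is asymptotically socially optimal. By \eqref{eq:min}, every user also benefits from frequency diversity. In contrast, greedy assignment in a fixed order leaves its last user a gain of mean $1$.

\subsection{Continuous Powers and Sigmoidal Efficiency}\label{sec:cont}

Return to the utility \eqref{eq:util}, with power vectors over all carriers. Let $f:[0,\infty)\to[0,1]$ be nondecreasing, with $f(x)/x$ attaining a positive maximum at $\gamma\ge2$. Assume that $f=0$ on $[0,1/\gamma]$. The usual function $(1-e^{-x})^{100}$ is below $10^{-84}$ on this interval, and is covered once those values are set to zero.

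Take $q=1+\gamma$ and $J=\infty$, with generic gains. The DA rule is then defined in every state. Call a strategy profile \emph{$\alpha$-perfect} if, after every history, the mover obtains at least $\alpha$ times the utility of any deviation.

\begin{prop}\label{p:robust}
Under these assumptions, the outcome of the DA rule is fully coordinated. The rule is $\alpha$-perfect with
\begin{enumerate}
\item $\alpha=f(\gamma)/(\gamma+f(\gamma))$, if all nonnegative power vectors are allowed;
\item $\alpha=f(\gamma)$, if a user may transmit on any number of carriers, at an admissible rung on each.
\end{enumerate}
\end{prop}

The proof is given in Appendix~\ref{app:robust}. For the truncated usual function, these factors are about $0.117$ and $0.86$. For outage decoding, part 2) gives an exact equilibrium.

\section{Conclusion}\label{sec:conc}

With outage decoding, one carrier per user and a geometric ladder long enough to permit overpowering, the step of the ladder decides the cost of foresight. From $q^*$ upward, the exact $N$-level equilibrium is computed in time linear in the number of possible bids. Below $q^*$, finding it is PSPACE-complete. Coarse power control can thus make selfish coordination computable, and it has no first-order cost in the fading regime of Proposition~\ref{p:fading}. We have not determined the best factor $\alpha$ attainable in polynomial time with continuous powers.

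\appendix

\subsection{Proof of Proposition~\ref{p:rule} and Corollary~\ref{c:fair}}\label{app:rule}

Call a carrier \emph{open} if it has a useful rung. Every market we consider has at least as many open carriers as users. For finite $J$ this is because idle carriers are open, and for $J=\infty$ every carrier is open.

While Algorithm~\ref{a:da} runs, some open carrier has therefore received no proposal. The proposing user $m$ then has an untried bid of value at least $\min_k v_m(k,\min\Lambda(I_k))>0$, where $k$ ranges over the open carriers. Only finitely many of his bids have such a value. So the algorithm ends with a matching.

The next lemma collects classical facts \cite{gs,sotomayor}. We include proofs because a user here has several bids on each carrier.

\begin{lemma}\label{l:match}
Let $A$ be the output of Algorithm~\ref{a:da} in a market.
\begin{enumerate}
\item[(i)] $A$ is stable, and every user weakly prefers it to every fair matching.
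\item[(ii)] All stable matchings use the same carriers.
\item[(iii)] If no user other than $n$ has a claim against a matching $B$, then $v_n(B(n))\le v_n(A(n))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Every bid desired at $A$ was proposed and rejected, so it is outranked by the final bid on its carrier. Thus $A$ is stable.

Let $B$ be fair, and consider the first rejection of a bid $B(m)$, if there is one. It is caused by a higher-ranked bid of some $m'\ne m$ on the same carrier. Since $B(m')$ is on another carrier and has not been rejected, $m'$ strictly prefers his present bid to $B(m')$. This contradicts fairness. So no bid of $B$ is ever rejected, which proves (i).

(ii) Let $B$ be stable. If the carrier of $A(m)$ were unused in $B$, then $A(m)$ would be a claim by (i) and genericity. So $B$ uses every carrier of $A$, and both use equally many.

(iii) Let $U$ be the set of users who strictly prefer $B$ to $A$, and suppose that $n\in U$. For $m\in U$, the bid $B(m)$ was rejected, so its carrier is finally held by a bid $A(m')$ that outranks it. If $m'\notin U$, then $m'\ne m$, and $A(m')$ is a claim against $B$ by a user other than $n$. Hence $m'\in U$. By counting, $U$ holds the same set $C$ of carriers in $A$ and in $B$.

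Consider the last proposal made by a member of $U$. It is a bid $A(m)$ on a carrier $k\in C$. Let $m_0\in U$ hold $k$ in $B$. The bid $B(m_0)$ was rejected before $m_0$ proposed $A(m_0)$, hence before the proposal under consideration. So $k$ already holds a bid of some user $m''$ that outranks $B(m_0)$. This bid is now rejected and $m''$ proposes again, so $m''\notin U$. He prefers the rejected bid to $A(m'')$, and therefore to $B(m'')$. This is a claim against $B$ by $m''\ne n$, a contradiction.
\end{proof}

Write $\mathbf I\oplus(k,j)$ for the state after the bid $(k,j)$.

\begin{lemma}\label{l:rule}
Let $q\ge q^*$, and let $\mathbf I$ be the state at the turn of user $n$.
\begin{enumerate}
\item[(a)] Under the DA rule, users $n,\dots,N$ make admissible bids on distinct carriers. These are exactly the carriers used by $A_n^{\mathbf I}$.
\item[(b)] If $(k,j)$ is admissible and $A_{n+1}^{\mathbf I\oplus(k,j)}$ leaves $k$ unused, then $v_n(k,j)\le v_n(A_n^{\mathbf I}(n))$.
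\end{enumerate}
\end{lemma}

\begin{proof}
Let $j\in\Lambda(I_k)$, and let $B$ be a matching of users $n+1,\dots,N$ that leaves $k$ unused. Let $B^+$ extend it by giving $(k,j)$ to user $n$. We first show:
\begin{itemize}
\item[(E)] $B$ is stable in $M_{n+1}(\mathbf I\oplus(k,j))$ if and only if no user $m>n$ has a claim against $B^+$ in $M_n(\mathbf I)$.
\end{itemize}
Claims on carriers other than $k$ are the same in both markets. In the first market, $m$ has a claim on $k$ exactly when he desires the least rung of $\Lambda(I_k+\gamma q^j)$. In the second, he loses ties to $n$, so he has a claim on $k$ exactly when he desires the successor of $j$ in $\Lambda(I_k)$. By (S), these conditions agree.

(a) Use backward induction, starting from the empty market. Let $(k,j)=A_n^{\mathbf I}(n)$, which is admissible. By (E), the restriction of $A_n^{\mathbf I}$ to the followers is stable in their market. By Lemma~\ref{l:match}(ii) and induction, they transmit on exactly the carriers of $A_n^{\mathbf I}$ other than $k$.

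(b) Put $B=A_{n+1}^{\mathbf I\oplus(k,j)}$. If $j\in\Lambda(I_k)$, apply (E) and Lemma~\ref{l:match}(iii). Otherwise $j=a+1$ is the removed rung, where $a=a(I_k)$. The bids $(k,a)$ and $(k,a+1)$ leave the same admissible rungs on $k$. Since $B$ leaves $k$ unused, its stability depends only on the least of these rungs. So $B$ is also stable after $(k,a)$. The previous argument bounds $v_n(k,a)$, which exceeds $v_n(k,j)$.
\end{proof}

By (a), a user who follows the DA rule succeeds, with value $v_n(A_n^{\mathbf I}(n))$. Applying (a) to his followers, a deviation $(k,j)$ can succeed only under the hypotheses of (b), and is then no better. Each user moves once, so the rule is subgame perfect. Proposition~\ref{p:unique} gives uniqueness.

Along the equilibrium path, the restriction of each deferred acceptance matching is stable in the next market. By Lemma~\ref{l:match}(i), the value assigned to a remaining user never decreases. In the first market it is at least his value in any fair matching. This proves Corollary~\ref{c:fair}.\hfill$\square$

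\subsection{Proof of Proposition~\ref{p:fast}}\label{app:fast}

\emph{Correctness.} We show that throughout stage $n$, users $1,\dots,n-1$ hold their equilibrium bids in $A$, and no user $m\ge n$ has a claim against $A$. This holds initially.

Rotating a cycle gives a matching on the same carriers and improves every user involved. Thus no new bid becomes desired. On each carrier of the cycle, the new bid outranks all other bids previously desired by users $m\ge n$. The invariant is therefore preserved.

Let $\mathbf I$ be the equilibrium state at the turn of $n$. Apply (S) to each carrier of a predecessor, as in the proof of (E). This shows that the restriction of $A$ to users $n,\dots,N$ is stable in $M_n(\mathbf I)$.

Suppose that this restriction differs from $A^*=A_n^{\mathbf I}$. Let $U$ be the nonempty set of users whose bids differ. By Lemma~\ref{l:match}, they all prefer $A^*$, and they hold the same set $C$ of carriers in both matchings. For $k\in C$, the bid that $A^*$ places on $k$ is desired at $A$. So $\mathrm{top}(k)$ exists and ranks at least as high. Its author belongs to $U$, since otherwise it would be a claim against $A^*$. Every carrier of $C$ thus has an arc into $C$, and there is a cycle.

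When step 3) is reached, $A(n)$ is consequently the equilibrium bid, and the invariant passes to stage $n+1$.

\emph{Initialization.} Let each unmatched carrier offer its bids to their users in decreasing rank, and let each user keep his best offer. The ranking is explicit, so no sorting is needed. There are at most $NK(J+1)$ offers. A carrier that ends unmatched has made every offer, so all users end matched, because $K\ge N$. Any bid that could be a claim was offered and turned down for a better one. The result is stable.

\emph{Cycle search.} Each carrier keeps a pointer into its ranked list of bids. To find $\mathrm{top}(k)$, advance the pointer past bids that are not desired or whose author is fixed. Such bids never become eligible again. All pointers together therefore advance at most $NK(J+1)$ times.

In each stage, follow arcs from an unmarked carrier and keep the path on a stack. When a cycle closes, rotate it, pop its carriers, and continue from the new top of the stack, if any. The arcs within the remaining stack are unchanged. When the path reaches a marked carrier or a carrier with no arc, mark the whole stack and empty it. Marked carriers cannot lie on a cycle later in that stage. The stage ends when all carriers held by users $m\ge n$ are marked.

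Each push ends in a marking or a rotation. There are at most $N$ markings per stage. Each participation of $k$ in a rotation permanently removes one bid, $\mathrm{top}(k)$, from the desired bids. The total cost is $O(N^2+NK(J+1))=O(NK(J+1))$.\hfill$\square$

\subsection{Proof of Proposition~\ref{p:hard}}\label{app:hard}

Depth-first evaluation of the game tree uses polynomial space. For hardness, we reduce from the truth of a quantified Boolean formula $Q_1x_1\cdots Q_rx_r\,\varphi$ with $Q_1=\exists$, which is PSPACE-complete \cite{qbf}.

\emph{Three rungs.} Put $d=\lceil\log_q(1+\gamma)\rceil$. Then $2\le d\le J$, and
\begin{equation}\label{eq:three}
q^{d-1}<1+\gamma\le q^d<1+\gamma q^{d-1}.
\end{equation}
The last inequality is clear if $q\le\gamma$. If $q>\gamma$, then $q^2>1+\gamma$, so $d=2$ and the inequality is equivalent to $q<q^*$.

By \eqref{eq:three}, no rung below $d$ is admissible on an occupied carrier. Rung $d$ is admissible over a single bid at rung $0$, but not over a bid at rung $d-1$ or $d$.

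\emph{Construction.} Build a polynomial-size circuit of NOR gates, of fan-in one or two, with inputs $x_1,\dots,x_r$. It has distinct output gates $o_1,\dots,o_r$ that feed no other gate. Gate $o_i$ computes $\neg\varphi$ if $Q_i=\exists$, and $\varphi$ if $Q_i=\forall$. Thus $o_i$ is true when the side choosing $x_i$ loses.

The \emph{cells} are the gates and the symbols $x_i,\bar x_i$. A gate \emph{reads} its inputs. The cells $x_i$ and $\bar x_i$ both read $o_i$. Each cell $e$ has two carriers $c_e,w_e$ and three users $X_e,Y_e,Z_e$, except that $X_{x_i}$ and $X_{\bar x_i}$ are one user, called $P_i$. Each user also has a private carrier, so $K\ge N$.

Write each gain as $t\,q^s$, with $s$ an integer and $t\in[1,q)$ rational. For each user, choose the factors $t$ pairwise distinct, which ensures genericity. On his private carrier, $t=1$ and $s=0$. The other exponents are $-1$, except for the following.
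\begin{center}
\begin{tabular}{c|l|c}
user & carrier & $s$\\ \hline
$X_e$ & $c_e$ & $0$\\
$Y_e$ & $c_e$ & $d-1$\\
$Y_e$ & $w_e$ & $0$\\
$Z_e$ & $w_e$ & $0$\\
$Z_e$ & $c_{e'}$, for each $e'$ that reads $e$ & $d$
\end{tabular}
\end{center}
Let the largest factor $t$ of $Y_e$ be on $c_e$, and that of $Z_e$ be on $w_e$. All these numbers can be chosen with polynomially many bits. A bid at rung $j$ has value at least $1$ exactly when $j\le s$.

Users $P_i,Y_{x_i},Y_{\bar x_i}$ move first, for $i=1,\dots,r$. Then come $X_e,Y_e$ for each gate $e$, in topological order. All users $Z_e$ move last. Call a cell $e$ \emph{true} if $X_e$ chooses $c_e$.

\emph{Step 1: only values of at least $1$ matter.} Call a history \emph{regular} if every bid in it has value at least $1$. Equilibrium play from a regular history stays regular. Indeed, the mover's private carrier is idle. By backward induction, no follower bids there after he takes it at rung $0$. He can therefore secure value $1$.

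\emph{Step 2: the users $Y_e$.} Consider a regular history at the turn of $Y_e$. If $e$ is true, no rung up to $d-1$ is admissible on $c_e$. He takes $(w_e,0)$, which succeeds because $Z_e$ cannot overpower it with a regular bid. If $e$ is false, $(c_e,d-1)$ succeeds by \eqref{eq:three} and is better than every bid on another carrier. He then takes $c_e$ at some rung.

Call a regular history \emph{proper} if all users $Y_e$ who have moved played their equilibrium bids. Equilibrium play keeps a history proper. When the users $Z_e$ start to move in a proper history, every $c_e$ is occupied, and $w_e$ is occupied exactly when $e$ is true.

\emph{Step 3: the users $Z_e$.} Consider a proper history at the turn of $Z_e$. If $e$ is false, he takes $w_e$, which he prefers to every bid at rung $d$. Suppose $e$ is true and rung $d$ is admissible on $c_{e'}$ for some reader $e'$ of $e$. Such a bid succeeds and has value above $1$. He therefore overpowers the carrier of one of the readers of $e$.

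\emph{Step 4: the gates compute NOR.} Follow the equilibrium from any proper history that ends just after $Y_{\bar x_r}$. By Proposition~\ref{p:unique}, all users of gates succeed, so no carrier $c_e$ of a gate is overpowered.

If all inputs of a gate $e$ are false, the bid $(c_e,0)$ of $X_e$ succeeds by Steps 2 and 3. It is his best bid, so $e$ is true. Conversely, suppose that both $e$ and one of its inputs $e'$ are true. Rung $d$ is then admissible on $c_e$ at the turn of $Z_{e'}$. By Step 3, he overpowers the carrier of a reader of $e'$. Since $e'$ is not an output gate, all its readers are gates, a contradiction. The circuit is thus evaluated correctly.

\emph{Step 5: the quantifiers.} At a proper history, suppose that $P_i$ bids rung $0$ on $c_{x_i}$ or $c_{\bar x_i}$, and that equilibrium play follows. The only later user who can overpower him is $Z_{o_i}$. If $o_i$ is false, $P_i$ succeeds by Step 3. If $o_i$ is true, $Z_{o_i}$ overpowers one of these two carriers. The carrier not chosen by $P_i$ is held by a later user $Y$, who succeeds by Proposition~\ref{p:unique}. So $P_i$ is the one overpowered.

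User $P_i$ can therefore set $x_i$ to either truth value, and he obtains a value above $1$ exactly when his side then wins. His private carrier gives him value $1$ and sets $x_i$ to false. So he makes a winning choice whenever he has one, and otherwise his side loses under either truth value. By backward induction on $i$, the final truth value of $\varphi$ is that of the remaining quantified formula. In particular, user $1=P_1$ takes his private carrier exactly when the whole formula is false. As PSPACE is closed under complement, the proof is complete.\hfill$\square$

\subsection{Proof of Proposition~\ref{p:order}}\label{app:order}

We use the theorem on least competitive prices in the assignment game \cite{shubik,leonard}, applied to the logarithms of the gains plus a large constant. In multiplicative form it reads as follows. For a maximizer $\mu$ of the product, there is a vector $\lambda$ with $\min_k\lambda_k=1$ such that, for every $n$,
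\[
U_n:=\frac{g_n^{\mu(n)}}{\lambda_{\mu(n)}}=\max_k\frac{g_n^k}{\lambda_k}=\frac{W}{W_{-n}}.
\]
Both $\mu$ and the numbers $\lambda_{\mu(n)}$ are obtained by solving $N+1$ assignment problems. Comparing $\mu(n)$ with a carrier of price $1$ gives $\lambda_{\mu(n)}\le q^J$.

Write $\lambda_{\mu(n)}=\theta_nq^{j_n}$, with $\theta_n\in[1,q)$ and $j_n\in\{0,\dots,J\}$. Order the users by nonincreasing $\theta_n$. Since $q\ge1+\gamma$, every rung of an idle carrier is useful. The matching $B(n)=(\mu(n),j_n)$ gives user $n$ the value $\theta_nU_n$.

A bid of $n$ on $\mu(m)$ at rung $j$ has value at most $\theta_mU_nq^{j_m-j}$. Suppose that it outranks $B(m)$. If $j>j_m$, its value is below $U_n$. If $j=j_m$, then $n$ precedes $m$, so its value is at most $\theta_nU_n$. In neither case is it desired. Hence $B$ is fair, and Corollary~\ref{c:fair} applies.\hfill$\square$

\subsection{Proof of Proposition~\ref{p:fading}}\label{app:fading}

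By Corollary~\ref{c:fair}, it suffices to bound the values in $A=A_1^{\mathbf 1}$. Take $0<\varepsilon<\min(\eta,1)/2$ and put
\[
t=\big\lceil 2N^{(2+\varepsilon)/q}\ln N\big\rceil,\qquad
s=\big\lceil 3N^{1-\varepsilon}\ln N\big\rceil.
\]
Both are $o(N)$, since $q\ge3$. With probability at least $1-N^{-\varepsilon}$, all gains are at most $G=(2+\varepsilon)\ln N$.

\emph{Few users leave rung $0$.} For each $k$, run Algorithm~\ref{a:da} with carrier $k$ deleted, until the proposing user has no bid left. Let $S_k$ consist of the first $t$ distinct users who propose a positive rung in this run, if there are that many. The run does not depend on the gains on carrier $k$. Hence the probability that, for some $k$, the set $S_k$ exists and $g_m^k<G/q$ for all $m\in S_k$ is at most
\[
N\big(1-N^{-(2+\varepsilon)/q}\big)^t\le 1/N.
\]

In the actual run, the last proposal causes no rejection. It is therefore the first proposal to its carrier $k^*$. Until then, the run coincides with the one in which $k^*$ is deleted. If more than $t$ users ever propose a positive rung, then $S_{k^*}$ exists, and each $m\in S_{k^*}$ proposes such a rung before proposing $(k^*,0)$. This forces $g_m^{k^*}<\max_kg_m^k/q\le G/q$. Thus, with probability tending to $1$, at most $t$ carriers are held at a positive rung in $A$.

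\emph{Proof of \eqref{eq:sum}.} The probability that some $s\times s$ submatrix of gains has all entries below $(1-\varepsilon)\ln N$ is at most
\[
N^{2s}\exp\big(-s^2N^{\varepsilon-1}\big)\le N^{-s}.
\]
Let $F$ be the set of carriers held at rung $0$ by the last $s+t$ users. Then $|F|\ge s$. By stability, every earlier user $n$ has value at least $\max_{k\in F}g_n^k$. So all but $2s+t=o(N)$ users have value at least $(1-\varepsilon)\ln N$.

The variables $\max_kg_n^k$ are independent, with mean $\ln N+O(1)$ and bounded variance. Their sum is therefore $(1+o(1))N\ln N$ in probability, and \eqref{eq:sum} follows.

\emph{Proof of \eqref{eq:min}.} Put $\beta=(2+2\varepsilon)/q<1$. The number of gains of a given user above $(1-\beta)\ln N$ is binomial with mean $N^\beta$, and $t=o(N^\beta)$. By Chernoff's inequality and a union bound, every user has more than $t$ such gains with probability tending to $1$. One of the corresponding carriers is held at rung $0$. By stability, the user does not desire rung $1$ there. His value is thus at least $(1-\beta)(\ln N)/q$, and $\beta\le 2/q+\eta$.\hfill$\square$

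\subsection{Proof of Proposition~\ref{p:robust}}\label{app:robust}

Here $\Lambda(I)=\{a(I),a(I)+1,\dots\}$, and Lemmas~\ref{l:match} and~\ref{l:rule} hold in every state. Lemma~\ref{l:rule}(a) gives full coordination.

Fix a state $\mathbf I$ at the turn of user $n$, and take $R_n=1$. Put $V=v_n(A_n^{\mathbf I}(n))$ and $b=f(\gamma)/\gamma$. Following the rule gives him SINR at least $\gamma$, hence utility at least $bV$.

Consider a deviation with received powers $\mathbf y=(y_k)$, and let $B=A_{n+1}^{\mathbf I+\mathbf y}$. Its utility is a weighted average of the ratios
\[
r_k=g_n^kf(\gamma_n^k)/y_k,\qquad y_k>0.
\]
If $B$ uses $k$, a follower makes an admissible bid there. Then $\gamma_n^k<1/\gamma$ and $r_k=0$. Now let $k$ be unused in $B$, and put
\[
j=\max\{a(I_k),\,a(I_k+y_k)-1\}.
\]

We claim that $v_n(k,j)\le V$. Compare the followers' market after $(k,j)$ with their market after $\mathbf y$. On carriers other than $k$, it differs only by having additional lower rungs. So $B$ is a fair matching in it. By Lemma~\ref{l:match}(i), deferred acceptance gives every follower at least his value in $B$. On $k$, the available rungs start at $j+1\ge a(I_k+y_k)$. By stability of $B$ after $\mathbf y$, and genericity, each follower values these bids strictly less than his bid in $B$. Hence $A_{n+1}^{\mathbf I\oplus(k,j)}$ leaves $k$ unused, and Lemma~\ref{l:rule}(b) proves the claim.

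For part 2), $y_k$ is an admissible ladder power. Lemma~\ref{l:ladder} gives $y_k=\gamma q^j$, so $r_k\le V/\gamma$. Thus $\alpha=b\gamma=f(\gamma)$.

For part 1), put $x=y_k/I_k$, which is the deviator's SINR on $k$. If $j=a(I_k+y_k)-1$, then $I_k+y_k>q^j$ and
\[
r_k=\frac{g_n^k}{I_k+y_k}\Big(f(x)+\frac{f(x)}x\Big)\le(1+b)V.
\]
Otherwise $j=a(I_k)$, so $I_k>q^{j-1}$ and
\[
r_k=\frac{g_n^k}{I_k}\,\frac{f(x)}x\le qbV=(b+f(\gamma))V\le(1+b)V.
\]
The deviation therefore yields at most $(1+b)V$, and $\alpha=b/(1+b)=f(\gamma)/(\gamma+f(\gamma))$.\hfill$\square$

\end{document}
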